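# How many projections does an inverse variational inequality need in fixed dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz continuous and $\eta$-strongly monotone, and put $\kappa=L/\eta$. We consider deterministic methods for the inverse variational inequality $\mathrm{IVI}(C,f)$ that know $f$ completely but can access the closed convex set $C$ only through projections. For $d\ge4000$, $\kappa\ge2$ and $\varepsilon\le1/\kappa$, we prove that $\Theta(\min\{d,\kappa\}\ln(1/\varepsilon))$ projections are necessary and sufficient, in the worst case, to approximate a solution of norm at most one within $\varepsilon$. For gradient operators, $\min\{d,\kappa\}$ becomes $\min\{d,\sqrt\kappa\}$. The lower bounds use one explicit linear operator in each case, and they hold for arbitrarily many projections in a fixed dimension. Furthermore, if $\kappa\ge2$ and $d\ge1000(\kappa+1)+1$, then the Peaceman–Rachford error bound is optimal within a factor of four for a number of steps that is exponential in $d/\kappa$.

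**MSC:** 47J20; 90C25; 90C60; 68Q17

**Keywords:** Inverse variational inequality; Projection method; Lower bound; Oracle complexity; Strongly monotone

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset\mathcal H$. Given $f:\mathcal H\to\mathcal H$, the inverse variational inequality $\mathrm{IVI}(C,f)$ [7] asks for $\xi^*\in\mathcal H$ with

$$f(\xi^*)\in C,\qquad\langle\xi^*,v-f(\xi^*)\rangle\ge0\quad\forall v\in C.\tag{1}$$

Suppose that $f$ is $L$-Lipschitz continuous and $\eta$-strongly monotone, with $\kappa=L/\eta>1$. He and Dong established the following facts.

**Lemma 1.1** ([8, Sect. 3]) *The operator $f$ is bijective, $f^{-1}$ is $1/\eta$-Lipschitz continuous, and (1) has exactly one solution.*

They also proposed two algorithms. The alternating contraction projection method (ACPM) runs an inner loop of evaluations of $f$ before each projection. Its proved linear convergence factor is at best $1-1/(2\kappa^4)$ per projection [8, Theorem 4.2]. The relaxed version (ACRPM) is designed for sets whose projection is expensive.

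This design suggests a question: how few projections suffice if all work with $f$ is free? We ask it in a fixed space $\mathbb R^d$, with the accuracy tending to zero.

Two upper bounds follow from known methods. Peaceman–Rachford splitting [11] has the factor $\sqrt{(\kappa-1)/(\kappa+1)}$, which is tight for that particular iteration [3]. For gradient operators its factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [4]. Cutting-plane methods for fixed points [9] have factors that depend on $d$ alone.

The lower bounds known to us do not answer the question. Those for proximal and fixed-point oracles [16, 18, 20] let the dimension grow with the number of steps. So do those for linear minimization oracles and linearized constraints [5, 15, 19]. The closest classical result in fixed dimension is due to Nemirovsky and Yudin [13, Chap. 7]. For smooth strongly convex minimization, they obtain the order $\min\{d,\sqrt\kappa\}\ln(1/\varepsilon)$ up to a factor logarithmic in $\min\{d,\sqrt\kappa\}$. There the objective is hidden, so the bound says nothing when $f$ is known. Nor can we hide an affine subspace $C$, because $d+1$ projections identify it.

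In this paper we construct a resisting oracle for projections that can run forever in a fixed dimension. With the two upper bounds, it determines the order of the optimal number of projections for deterministic methods when $d\ge4000$, $\kappa\ge2$ and $\varepsilon\le1/\kappa$ (Theorem 5.1). Once $d/\kappa$ exceeds an absolute constant, it also matches the Peaceman–Rachford exponent up to a relative error that is exponentially small in $d/\kappa$ (Theorem 5.2). For each method, the construction yields a single set on which every iterate obeys the lower bound, up to a constant factor.

## 2 Preliminaries

**Definition 2.1** A *projection method* for $f$ is a deterministic rule that, for each $n\ge0$, uses the answers $P_Cz_1,\dots,P_Cz_n$ to choose an approximation $\xi_n$ and a new query $z_{n+1}$. It may depend on $f$ in any way, and it has no other access to $C$.

Let $\mathcal M$ be the class of $L$-Lipschitz continuous, $\eta$-strongly monotone operators on $\mathbb R^d$, and let $\mathcal G$ consist of the gradients in $\mathcal M$. For either class, put

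$$\mathcal E_N=\sup_f\ \inf_{\text{methods}}\ \sup_{C:\ \|\xi^*\|\le1}\|\xi_N-\xi^*\|.$$

We attach the following constants to the two classes.

| Class | $q$ | $\beta$ | $\Gamma$ |
|---|---|---|---|
| $\mathcal M$ | $\sqrt{(\kappa-1)/(\kappa+1)}$ | $L$ | $2$ |
| $\mathcal G$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ | $\sqrt{\eta L}$ | $\sqrt\kappa$ |

We use throughout that a point $p\in C$ equals $P_Cz$ exactly when

$$\langle z-p,w-p\rangle\le0\quad\forall w\in C.\tag{2}$$

**Lemma 2.1** ([6]) *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)<\exp(-0.45)$ of its volume.*

**Lemma 2.2** ([17]) *Let $Q$ and $W$ be nonempty convex subsets of a Euclidean space, with $W$ compact. If $\Phi(p,w)$ is continuous, convex in $p$ and affine in $w$, then $\inf_Q\sup_W\Phi=\sup_W\inf_Q\Phi$.*

The next lemma combines two familiar devices, counting active constraints at a vertex and discarding large eigenvalues; compare [1, 10].

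**Lemma 2.3** *Let $v_1,\dots,v_r$ lie in a Euclidean space of dimension $n\ge1$, with $\sum_j\|v_j\|^2\le n^2/4$. Then some unit vector $e$ satisfies $|\langle v_j,e\rangle|\le1$ for all $j$.*

*Proof* The form $\sum_j\langle v_j,u\rangle^2$ has trace at most $n^2/4$. It is therefore bounded by $(n/2)\|u\|^2$ on a subspace $U$ of dimension at least $n/2$. If the symmetric polyhedron $\{u\in U:|\langle v_j,u\rangle|\le1\ \forall j\}$ is unbounded, it contains a unit vector. Otherwise it has a vertex $u$, at which at least $\dim U$ of the inequalities are equalities. Then $n/2\le(n/2)\|u\|^2$, and we take $e=u/\|u\|$. □

## 3 An upper bound

The following estimate is a consequence of known arguments [3, 4, 9]. We include the proof to fix the constants.

**Theorem 3.1** *For either class and all $N\ge0$,*

$$\mathcal E_N\le\min\{\Gamma q^N,\ 8\kappa\exp(-0.45N/d)\}.$$

*Proof* The case $N=0$ is trivial. Put $a=\xi-\xi'$ and $b=f(\xi)-f(\xi')$. In $\mathcal M$ we have $\|b\|^2+\beta^2\|a\|^2\le2L\kappa\langle a,b\rangle$. In $\mathcal G$ the left side is at most $(L+\eta)\langle a,b\rangle$ [14, Theorem 2.1.12]. In both cases it follows that $\|b-\beta a\|\le q\|b+\beta a\|$. Since $2P_C-I$ is nonexpansive, the Peaceman–Rachford mapping

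$$T=(2P_C-I)(f-\beta I)(f+\beta I)^{-1}$$

is a $q$-contraction. One evaluation of $T$ costs one projection. By (1) and (2), its fixed point is $w^*=f(\xi^*)+\beta\xi^*$, and $\|w^*-f(0)\|\le R:=L+\beta$.

The mapping $(f+\beta I)^{-1}$ is $1/(\eta+\beta)$-Lipschitz continuous, and $R/(\eta+\beta)\le\Gamma$. Hence $\xi_N=(f+\beta I)^{-1}T^N(f(0))$ gives the first bound.

For the second bound, start from the ball of radius $2R$ about $f(0)$. At step $j$, compute $r_j=w_j-Tw_j$ at the centroid $w_j$ of the current body. Stop if $r_j=0$, and otherwise retain the part where $\langle r_j,w-w_j\rangle\le0$.

Nonexpansiveness gives $\langle r_j,w_j-w^*\rangle\ge\|r_j\|^2/2$. Let $r=\min_{j\le N}\|r_j\|\le\|r_1\|\le2R$. The ball of radius $r/2$ about $w^*$ is never cut, so Lemma 2.1 gives $r\le4R\exp(-0.45N/d)$. The centroid with the smallest residual is within $r/(1-q)$ of $w^*$. Apply $(f+\beta I)^{-1}$ to it and use $R/((\eta+\beta)(1-q))\le2\kappa$. □

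## 4 A lower bound in fixed dimension

In this section $q\in(0,1)$ is arbitrary, and $m$ is an integer. We set

$$\omega=1-q^2,\qquad\gamma=\exp(-\omega m/200),\qquad\rho=q^{1+5\gamma}.$$

**Theorem 4.1** *Assume $\omega m\ge1000$. Let $\mathcal H$ contain the Euclidean space $\mathcal X=\mathbb R^m\times\mathbb R^m$. Let $f$ be Lipschitz continuous and strongly monotone, and suppose that for some $\beta>0$,*

$$f(c,-qc)=\beta(c,qc)\quad\forall c\in\mathbb R^m.\tag{3}$$

*Then the following hold for every projection method.*

(i) *For each $N\ge0$ there is a polytope $C$ with at most $N+1$ vertices such that $\|\xi^*\|=1$ and $\|\xi_N-\xi^*\|\ge\rho^N$.*

(ii) *There is a closed convex set $C$ such that $\|\xi^*\|=1$ and $\|\xi_n-\xi^*\|\ge\frac{\sqrt\omega}{3}\rho^n$ for all $n\ge0$.*

We keep these assumptions for the rest of the section. In particular, $\gamma<0.007$.

For $p=(p^1,p^2)\in\mathcal X$, $c\in\mathbb R^m$ and $U\subset\mathcal X$, write

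$$Jp=(p^1,-p^2),\qquad[p,p']=\langle Jp,p'\rangle,\qquad\hat c=(c,qc),$$

$$U^\circ=\{p\in\mathcal X:[p,u]\ge\omega\ \ \forall u\in U\}.$$

The set $U^\circ$ is closed and convex, and $U_1\subset U_2^\circ$ is equivalent to $U_2\subset U_1^\circ$. This use of an indefinite form is suggested by Fitzpatrick's convex representation of monotone operators [2].

We shall construct a set $C\subset\mathcal X$ and a vector $c\in\mathbb R^m$ such that

$$\|c\|=1,\qquad\hat c\in C,\qquad[\hat c,p]\ge\omega\quad\forall p\in C.\tag{4}$$

Since $[\hat c,\hat c]=\omega$, conditions (3) and (4) show that $aJ\hat c$ solves $\mathrm{IVI}(a\beta C,f)$ for every $a>0$. Projections onto $C$ and $a\beta C$ simulate each other. We may therefore take $\xi^*=J\hat c$ and measure errors relative to $\|\xi^*\|=\sqrt{1+q^2}$. As $P_C=P_CP_{\mathcal X}$, we may also assume that all queries lie in $\mathcal X$.

The oracle moves a point $c$ from the origin towards the unit sphere. A move orthogonal to all earlier data would preserve all earlier answers, but such directions run out. We precede each move by a small dilation, which gives the old answers slack. The move then has to be exactly orthogonal only to recent or nearly tight data. Freezing nearly tight constraints in this way is an idea from discrepancy theory [10, 12].

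The first lemma produces the answer to a query.

**Lemma 4.1** *Let $S\subset O\subset\mathcal X$, with $O$ closed and convex. Let $y=(0,e)$ and $z\in\mathcal X$ be orthogonal. Suppose that nonempty sets $K,M$ satisfy*

$$K\cup M\subset O\cap S^\circ,\qquad K\cup M\subset M^\circ,\qquad K\subset M+\mathbb R_+y.$$

*Then some $p\in O\cap K^\circ$ satisfies $\langle z-p,w-p\rangle\le0$ for all $w\in S\cup K$.*

*Proof* Put $Q=O\cap K^\circ$ and $\Phi(p,w)=\langle z-p,w-p\rangle$. We first show that each $w\in\operatorname{conv}(S\cup K)$ admits some $p\in Q$ with $\Phi(p,w)\le0$.

Write $w=w_0+\tau y$, with $\tau\ge0$ and $w_0\in\operatorname{conv}(S\cup M)\subset Q$. The segment from $w_0$ to $w$ lies in $O\cap M^\circ$. Any point $p$ of this segment with $\langle p,y\rangle\le0$ belongs to $Q$, because

$$[p,u+ay]=[p,u]-a\langle p,y\rangle\ge\omega\qquad(u\in M,\ a\ge0).$$

If $\langle w,y\rangle\le0$, take $p=w$. If $\langle w_0,y\rangle\ge0$, take $p=w_0$, for which $\Phi(p,w)=-\tau\langle w_0,y\rangle\le0$. In the remaining case, take the point of the segment with $\langle p,y\rangle=0$, for which $\Phi(p,w)=0$.

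For a nonempty finite set $F\subset S\cup K$, Lemma 2.2 applied to $\operatorname{conv}F$ now gives $\inf_{p\in Q}\max_{w\in F}\Phi(p,w)\le0$. The infimum is attained by coercivity. Thus the compact sets $\{p\in Q:\Phi(p,w)\le0\}$, $w\in S\cup K$, have the finite intersection property, and so they have a common point. □

A *constraint* is a nonzero affine function

$$\ell(p)=[g,p]-\omega k,\qquad g=(g_1,g_2)\in\mathcal X,\quad k\ge0.$$

At a point $c$ with $\|c\|<1$, define $t=\sqrt{\omega(1-\|c\|^2)}\le\sqrt\omega$ and

$$\sigma=\ell(\hat c),\qquad s=\sigma+\gamma kt^2,$$

$$V=(V_1,V_2)=\big(g_1-qg_2-k\omega c,\ \sqrt\omega\,(g_1-kc)\big),$$

$$\mu=\min\{\sigma,\ s-\gamma t\|V\|/4\}.$$

We call $\ell$ *safe at $c$* if $\mu\ge0$. In that case $s>0$, since $s=0$ would force $k=0$ and $g=0$. Whenever $s>0$, put

$$A=\Big(\frac{\gamma t\|V\|}{4s}\Big)^2,\qquad B=\frac{\gamma kt^2}{s},\qquad\text{so that}\qquad\mu=s\min\{1-B,\,1-\sqrt A\}.\tag{5}$$

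A safe constraint thus has $A,B\le1$.

**Lemma 4.2** *Let $\|c\|<1$, let $e$ be a unit vector with $q\langle c,e\rangle=t$, and put $y=(0,e)$. There are nonempty sets $K,M\subset\mathcal X$, closed under multiplication by scalars at least one, such that:*

(a) *$K\cup M\subset M^\circ$, $K\subset M+\mathbb R_+y$ and $\hat c-ty\in M$;*

(b) *a constraint is nonnegative on $K$ if and only if it is safe at $c$;*

(c) *a constraint is nonnegative on $M$ if $\mu\ge t|\langle g_2,e\rangle|$.*

*Proof* For $0\le h\le\gamma$ and $D=(D_1,D_2)\in\mathcal X$ with $\|D\|\le h/4$, set

$$\Delta=(D_1+\sqrt\omega D_2,\ qD_1),\qquad\nu=[\hat c,\Delta]-th,$$

$$\pi_j=\frac{\omega(\hat c+t\Delta-jty)}{\omega+t\nu}\qquad(j=0,1).$$

We have $\|\Delta\|\le h/2$. Since $[\hat c,\Delta]=\omega\langle c,D_1\rangle+\sqrt\omega\langle c,D_2\rangle$, we also have $|\nu|\le2\sqrt\omega h$. In particular, the denominator is positive.

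Let $K$ consist of all points $a\pi_0$ and $M$ of all points $a\pi_1$, where $a\ge1$. The last two assertions of (a) are immediate.

For the first assertion, let tildes refer to a second choice of $(h,D)$. Using $[\hat c,\hat c]=\omega-t^2$, $[\hat c,y]=-t$ and $[y,y]=-1$, we obtain

$$\begin{aligned}
&\frac{(\omega+t\nu)(\omega+t\tilde\nu)}{\omega^2t^2}\big([\pi_1,\tilde\pi_j]-\omega\big)\\
&\qquad=h+\tilde h+[\Delta,\tilde\Delta]-[y,\tilde\Delta+j\Delta]-\frac{\nu\tilde\nu}{\omega}\\
&\qquad\ge\frac{h+\tilde h}{2}-\frac{17}{4}h\tilde h\ \ge\ 0.
\end{aligned}$$

Multiplying either point by a scalar at least one preserves $[\pi_1,\tilde\pi_j]\ge\omega$. This proves (a).

For a constraint $\ell$, direct substitution gives

$$\frac{\omega+t\nu}{\omega}\,\ell(\pi_j)=\sigma+kt^2h+t\langle V,D\rangle+jt\langle g_2,e\rangle.$$

The minimum over $(h,D)$ of the sum of the first three terms on the right is $\mu$. Also $\ell(ap)\ge a\ell(p)$ for $a\ge1$, because $k\ge0$. Hence (b) and (c) follow. □

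We next describe one move. Given $c$ with $\|c\|<1$ and a unit vector $e\perp c$, put

$$\bar c=(1+2\gamma t^2)c,\qquad\bar t=\sqrt{\omega(1-\|\bar c\|^2)},\qquad c'=\bar c+\bar te.\tag{6}$$

Primes will denote quantities evaluated at $c'$. Since $(1+2\gamma t^2)^2-1\le5\gamma t^2$, the move is well defined and

$$(1-5\gamma\omega)t^2\le\bar t^2\le t^2,\qquad t'=q\bar t=q\langle c',e\rangle.\tag{7}$$

Thus Lemma 4.2 applies to $(c',e)$.

**Lemma 4.3** *Let $\ell$ be safe at $c$, and let the unit vector $e\perp c$ satisfy one of the following conditions:*

(F) *$\langle V_1,e\rangle=\langle V_2,e\rangle=0$;*

(U) *$A+B\le1/4$ and $t|\langle V_i,e\rangle|\le\sqrt\omega\,s/8$ for $i=1,2$.*

*Then $\mu'\ge t'|\langle g_2,e\rangle|$, and*

$$A'+B'\le\exp(-\omega/2)(A+B)-\Lambda\langle V_1,e\rangle,\tag{8}$$

*where $\Lambda=q^2(2A+B+\omega B/2)\,\bar t/s$ does not depend on $e$.*

*Proof* Put $\theta=\bar t\langle V_1,e\rangle/s$, so that $|\theta|\le\sqrt\omega/8$. From (6),

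$$\sigma'=(1+2\gamma t^2)\sigma+2\gamma\omega kt^2+s\theta.$$

By (7), $t'^2\ge(1-2\omega)t^2$. Consequently $s'\ge(1+\theta)s>0$.

With $\zeta=c'-c=2\gamma t^2c+\bar te$, we have $V'=V-k(\omega\zeta,\sqrt\omega\zeta)$. Moreover, $(\omega^2+\omega)\|\zeta\|^2\le3\omega t^2$ and

$$|\langle\omega V_1+\sqrt\omega V_2,\zeta\rangle|\le2\gamma t^2\sqrt{2\omega}\,\|V\|+\frac{\omega s}{4}\le3\gamma\omega t\|V\|+\frac{\omega s}{4}.$$

Expanding $\|V'\|^2$ and using $A,B\le1$, we find

$$\frac{\gamma^2t^2\|V'\|^2}{16s^2}\le A+\omega B\Big(\frac{3\gamma}{2}\sqrt A+\frac{\gamma}{32}+\frac{3B}{16}\Big)\le A+\frac{\omega B}{4}.$$

It follows that

$$A'\le\frac{q^2(A+\omega B/4)}{(1+\theta)^2},\qquad B'\le\frac{q^2B}{1+\theta}.\tag{9}$$

For $|\theta|\le1/8$ and $i=1,2$, we have $(1+\theta)^{-i}\le1-i\theta+4\theta^2$. Since $q^2(1+\omega/4)(1+\omega/16)\le\exp(-\omega/2)$, adding the two inequalities in (9) gives (8).

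Finally, $e\perp c$ implies

$$t'\langle g_2,e\rangle=\bar t\big(\omega^{-1/2}\langle V_2,e\rangle-\langle V_1,e\rangle\big).$$

In case (F) this number is zero, and (9) gives $A',B'\le1$, so $\mu'\ge0$. In case (U) its absolute value is at most $s/4$. There $s'\ge7s/8$, $\sqrt{A'}\le4/7$ and $B'\le2/7$, so (5) gives $\mu'\ge3s/8$. □

The oracle stores the set $S$ of its answers, a polyhedron $O$, and a list of constraints. A constraint has age zero at the end of the round that creates it, and its age increases by one in each later round. It is *frozen* if its age is less than $m/24$ or if $A+B>1/4$ at the current point.

**Algorithm 4.1** (The resisting oracle)

*Step 1:* Put $c_0=0$, $S=\emptyset$, $O=\mathcal X$ and $n=0$, with an empty list.

*Step 2:* Receive $\xi_n$ and $z=z_{n+1}$. Choose a unit vector $e\in\mathbb R^m$ with

$$e\perp c_n,\qquad(0,e)\perp z,\qquad J\hat e\perp\xi_n,\tag{10}$$

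such that, at $c_n$, every frozen constraint satisfies (F) and every other constraint satisfies (U). Change the sign of $e$ if necessary so that

$$\sum_\ell\exp(\omega\operatorname{age}(\ell)/4)\,\Lambda_\ell\langle V_{1,\ell},e\rangle\ge0.\tag{11}$$

Obtain $c_{n+1}$ from $c_n$ by (6).

*Step 3:* Take $K,M,y$ from Lemma 4.2 at $(c_{n+1},e)$, and answer with the point $p=p_{n+1}$ given by Lemma 4.1. Add $p$ to $S$, and intersect $O$ with $\{w:\langle z-p,w-p\rangle\le0\}$. Append the constraints

$$\begin{aligned}
\ell_1(w)&=[p,w]-\omega,\\
\ell_2(w)&=\langle p-z,w\rangle-\max\{0,\langle p-z,p\rangle\},\\
\ell_3(w)&=[\hat c_{n+1}-t_{n+1}y,\,w]-\omega,
\end{aligned}$$

omitting $\ell_2$ if $p=z$. Here $t_n$ is the value of $t$ at $c_n$. Increase $n$ by one and go to Step 2.

The constraints of the first two types ensure that

$$\ell(w)\ge0\text{ for all listed }\ell\quad\Longrightarrow\quad w\in O\cap S^\circ.\tag{12}$$

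The third type is needed only for part (ii) of the theorem.

**Lemma 4.4** *Algorithm 4.1 can be continued indefinitely. After $n$ rounds, $S\subset O$, every listed constraint is safe at $c_n$, and*

$$\Psi_n:=\sum_\ell\exp(\omega\operatorname{age}(\ell)/4)(A_\ell+B_\ell)\le\frac{30}{\omega}.$$

*Proof* The assertions hold for $n=0$. Assume them after $n$ rounds.

At most $120/\omega+3(m/24+1)$ constraints are frozen. Condition (F) for these constraints, together with (10), imposes at most

$$\frac{240}{\omega}+\frac m4+9\le\frac m2$$

homogeneous linear equations on $e$. Let $U$ be their solution space, so that $\dim U\ge m/2$.

The remaining constraints have age at least $m/24$. Hence their values of $A$ sum to at most $(30/\omega)\exp(-\omega m/96)\le30\gamma^2/\omega$. Associate with each of them the two vectors $8tV_i/(\sqrt\omega s)$, $i=1,2$. The squared norms of these vectors sum to

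$$\frac{1024}{\gamma^2\omega}\sum A\le\frac{30720}{\omega^2}\le\frac{m^2}{16}\le\frac{(\dim U)^2}{4}.$$

Lemma 2.3, applied to their projections onto $U$, supplies the vector $e$ of Step 2. Conditions (10), (F) and (U) are unchanged when $e$ changes sign, so (11) can be arranged.

By Lemmas 4.3 and 4.2, all old constraints are safe at $c_{n+1}$ and nonnegative on $K\cup M$. By (12), Lemma 4.1 applies. Its conclusion preserves the inclusion $S\subset O$.

The new constraints are nonnegative on $K$. For $\ell_1$ this follows from $p\in K^\circ$, and for $\ell_3$ from $M\subset K^\circ$. For $\ell_2$, note that

$$\langle p-z,aw\rangle\ge\langle p-z,p\rangle\qquad(w\in K,\ a\ge1),$$

and take $a=1$ and $a\to\infty$. By Lemma 4.2(b), the new constraints are safe at $c_{n+1}$, so each contributes at most $2$ to $\Psi_{n+1}$. From (8) and (11),

$$\Psi_{n+1}\le\exp(-\omega/4)\Psi_n+6\le\Big(1-\frac\omega5\Big)\frac{30}{\omega}+6=\frac{30}{\omega}.\qquad\square$$

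*Proof of Theorem 4.1* Run Algorithm 4.1 against the given method. We have $t_0=\sqrt\omega$ and $1-5\gamma\omega\ge(1-\omega)^{5\gamma}$. Thus (7) gives

$$\sqrt\omega\,\rho^n\le t_n\le\sqrt\omega\,q^n.\tag{13}$$

Suppose that a unit vector $c$ satisfies $\ell(\hat c)\ge0$ for all constraints listed in a finite or infinite run. Let $C$ be the closed convex hull of $\hat c$ and the answers $p_j$. By (12) and Lemma 4.4, $C$ satisfies (4) and lies in every half-space used to define $O$. By (2), $P_Cz_j=p_j$ for every query. Hence the run is a true run of the method on $C$, and its solution is $J\hat c$.

(i) After $N$ rounds, choose $e$ as in Step 2, and put

$$c_\pm=c_N\pm\frac{t_N}{\sqrt\omega}e.$$

These are unit vectors, and $\ell(\hat c_\pm)=\sigma\pm t_N\langle V_1,e\rangle/\sqrt\omega$. For a frozen constraint this equals $\sigma\ge0$. For any other constraint it is at least $s(1-B)-s/8\ge0$.

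We obtain two polytopes that give the same $N$ answers. Their solutions have norm $\sqrt{1+q^2}$ and, by (13), lie at distance at least $2\rho^N\sqrt{1+q^2}$ from each other. The relative error of $\xi_N$ is therefore at least $\rho^N$ for one of them.

(ii) Let the oracle run forever. Since $\|c_{n+1}-c_n\|\le2t_n$, (13) shows that $c_n$ converges to a unit vector $c$. Every constraint is nonnegative at $\hat c$ by continuity. We thus obtain one set $C$, with solution $\xi^*=J\hat c$.

Fix $n$, and let $e,\bar c,\bar t$ belong to the move from $c_n$ to $c_{n+1}$. For the constraint $\ell_3$ of that round, the inequality $\ell_3(\hat c)\ge0$ reads

$$\bar t\langle e,c\rangle\ge\omega(1-\langle\bar c,c\rangle).$$

The right side is at least $\omega(1-\|\bar c\|)\ge\bar t^2/2$. Since $\xi_n\perp J\hat e$, we conclude that

$$\frac{\|\xi_n-\xi^*\|}{\|\xi^*\|}\ge\langle e,c\rangle\ge\frac{\bar t}{2}\ge\frac{t_n}{3}\ge\frac{\sqrt\omega}{3}\rho^n.\qquad\square$$

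## 5 The optimal number of projections

Let $m=\lfloor d/2\rfloor$, and take $q$ and $\beta$ from the table in Sect. 2. If $d$ is odd, the operators below multiply the last coordinate by $L$.

**Example 5.1** Put $b=\sqrt{L^2-\eta^2}$ and

$$f(x_1,x_2)=(\eta x_1-bx_2,\ bx_1+\eta x_2).$$

This is $L$ times a rotation, and it belongs to $\mathcal M$. Since $bq=L-\eta$ and $b=(L+\eta)q$, it satisfies (3).

**Example 5.2** Put

$$f(x_1,x_2)=\tfrac{L+\eta}{2}(x_1,x_2)+\tfrac{L-\eta}{2}(x_2,x_1).$$

This operator is symmetric with eigenvalues $\eta$ and $L$, so it belongs to $\mathcal G$. Since $L(1-q)=\beta(1+q)$ and $\eta(1+q)=\beta(1-q)$, it satisfies (3).

**Theorem 5.1** *Let $d\ge4000$ and $\kappa>1$. For either class, put $r=\min\{q^{1.04},\exp(-1500/d)\}$. Then*

$$r^N\le\mathcal E_N\le\min\{\Gamma q^N,\ 8\kappa\exp(-0.45N/d)\}\quad\forall N\ge0.\tag{14}$$

*The class contains a linear operator for which every projection method satisfies $\liminf_n\|\xi_n-\xi^*\|^{1/n}\ge r$ on some closed convex set.*

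*If also $\kappa\ge2$ and $0<\varepsilon\le1/\kappa$, then the least $N$ with $\mathcal E_N\le\varepsilon$ is, up to absolute constant factors,*

$$\min\{d,\kappa\}\ln\frac1\varepsilon\quad\text{for }\mathcal M,\qquad\min\{d,\sqrt\kappa\}\ln\frac1\varepsilon\quad\text{for }\mathcal G.$$

*Proof* If $(1-q^2)m\ge1000$, apply Theorem 4.1 to the appropriate example and use $1+5\gamma\le1.04$.

Otherwise, keep $L$ fixed and increase $\eta$ until the corresponding constant $q_1$ satisfies $1-q_1^2=1000/m\le1/2$. The resulting example still belongs to the original class. Theorem 4.1 applies to it, with

$$\ln\frac1\rho\le1.04\ln\frac1{q_1}\le\frac{1040\ln2}{m}\le\frac{1500}{d}.$$

In both cases $\rho\ge r$, which proves the two lower bounds. The upper bound is Theorem 3.1.

For $\kappa\ge2$, the number $\ln(1/q)$ is of order $1/\kappa$ in $\mathcal M$ and of order $1/\sqrt\kappa$ in $\mathcal G$. If $\varepsilon\le1/\kappa$, then $\Gamma/\varepsilon\le\varepsilon^{-2}$ and $8\kappa/\varepsilon\le\varepsilon^{-5}$. The last assertion now follows by taking logarithms in (14). □

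When $d/\kappa$ is large, the constant in the exponent is nearly determined as well.

**Theorem 5.2** *Consider the class $\mathcal M$ with $\kappa\ge2$ and $d\ge1000(\kappa+1)+1$, and put $\delta=\exp\big(-\frac{d-1}{200(\kappa+1)}\big)$. Then*

$$q^{(1+5\delta)N}\le\mathcal E_N\le2q^N\quad\forall N\ge0.$$

*In particular, $\frac12q^N\le\mathcal E_N\le2q^N$ whenever $N\le\kappa/(8\delta)$.*

*Proof* Here $\omega m=2m/(\kappa+1)\ge(d-1)/(\kappa+1)\ge1000$, so $\gamma\le\delta$. Apply Theorems 4.1 and 3.1. For the last assertion, use $\ln(1/q)\le(\ln3)/\kappa$ and $\frac58\ln3<\ln2$. □

**Remark 5.1** The ACPM is a projection method once its feasible starting point has been obtained by a projection. For $d\ge4000$, no deterministic change to its inner loop, step sizes or memory can therefore give a convergence factor below $r$ on all instances, even with a prefactor that depends on $C$.

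The lower bounds also apply to methods that, like the ACRPM, access $C$ through values and subgradients of a convex defining function. Indeed, one projection supplies the value and a subgradient of $\operatorname{dist}(\cdot,C)$.

**Remark 5.2** In both examples, $f^{-1}$ has the same ratio $\kappa$ as $f$. The point $u^*=f(\xi^*)=\beta J\xi^*$ solves the ordinary variational inequality $\mathrm{VI}(C,f^{-1})$. Since $J$ is an isometry, the same lower bounds hold for the relative error in $u^*$. In Example 5.2, this is the problem of projecting the origin onto $C$ in a known ellipsoidal norm by means of Euclidean projections.

## 6 Concluding remarks

For $d\ge4000$, $\kappa\ge2$ and $\varepsilon\le1/\kappa$, the factor $\kappa^4$ in the number of projections guaranteed by [8] can be reduced to order $\min\{d,\kappa\}$, and no deterministic method can reduce it further. The obstruction lies entirely in the unknown set, since it is already present when $f$ is a known multiple of a rotation.

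We have not optimized the numerical constants. Our lower bounds do not cover randomized methods or small dimensions. For $\varepsilon>1/\kappa$, the prefactors in (14) can leave a logarithmic gap in $\kappa$.
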